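# Quickest Change Detection with Experiment Budgets: The Logarithmic Price of a Budget and Its Exact Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer looks for a change using one of $m$ experiments at each time. Experiment $i$ has Kullback–Leibler number $I_i$ and may be used at most a fraction $\beta_i$ of the time before the change. Lubenia and Banerjee showed that the delay of the best experiment can be matched up to an additive constant, and their constant is at least $1/\beta_m-1$. We show that the true price of the budgets is logarithmic. When the weakest experiment is unconstrained, we determine the minimax Lorden delay up to an error that is bounded uniformly in all budgets and in the false alarm constraint. When the budgets are on separate scales, we determine it up to $o(1)$, with or without data efficiency. If the experiments are ordered in Blackwell's sense, the constant term is given by Spitzer series and is attained by a CUSUM algorithm with $m$ explicit thresholds. The lower bounds cover all randomized, history-dependent policies.

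**Index Terms:** CUSUM, controlled sensing, data efficiency, experiment design, renewal theory, third-order optimality.

## I. Introduction

In quickest change detection (QCD), the law of a data stream changes at an unknown time. An alarm should follow the change promptly and should rarely precede it. When several experiments can supply the data, the observer must also decide which one to pay for. A monitoring station, for example, may have a crude detector that runs continuously, a better one that it can afford for an hour a day, and an assay that it can afford once a month.

Lubenia and Banerjee [1] formulated this problem for experiments with Kullback–Leibler numbers $I_1\le\dots\le I_m$, pre-change budgets $\beta_i$, and mean time to false alarm at least $\gamma$. Their main theorem bounds the delay of their $m$E-CUSUM algorithm by that of the cumulative sum (CUSUM) algorithm for experiment $m$, plus a constant $K_m$ that does not depend on $\gamma$. The whole effect of the budgets lies in this constant. The constant they obtain is at least $1/\beta_m-1$, and they give no lower bound showing how much of it is necessary.

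In this paper we determine the optimal delay $d^*$. To describe the results, suppose that experiment 1 is unconstrained and that $1=\beta_1\ge\beta_2\ge\dots\ge\beta_m\ge\beta_{m+1}:=1/\gamma$. We prove that
$$
d^*=\sum_{j=1}^m\frac1{I_j}\log\frac{\beta_j}{\beta_{j+1}}+O(1), \tag{1}
$$
where the error bound depends only on the laws of the experiments. The smallest possible $K_m$ is therefore at most $(1/I_1-1/I_m)\log(1/\beta_m)+O(1)$.

The reason for (1) is as follows. Before the change, a CUSUM statistic spends a fraction of order $e^{-h}$ of its time above level $h$, so experiment $j$ becomes affordable above level $\log(1/\beta_j)$. After the change, the statistic crosses the band assigned to experiment $j$ at speed $I_j$.

We then prove that the error in (1) converges to a constant when all the ratios $\beta_{j+1}/\beta_j$ tend to zero, at arbitrary relative rates. We give an algorithm that attains this constant. For Blackwell-ordered experiments, which include Gaussian mean shifts and nested sets of sensors, both the constant and the algorithm are explicit.

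Section II states the problem. Section III proves (1), together with a version for arbitrary budgets that includes the data-efficient case, in which the observer must sometimes perform no experiment. Section IV proves the expansion up to $o(1)$, and Section V evaluates its constant.

### A. Prior Work

For one experiment, Page's CUSUM [2] is asymptotically optimal [3] and exactly optimal [4] under Lorden's criterion. Its delay is known up to $o(1)$; see [5]. Our lower bounds begin with the random weights of Moustakides [4].

Constraints on the pre-change sampling rate were studied for one experiment in [6] and for several in [1]. The sequel [7] extends [1] to unknown post-change laws and proves first-order optimality for fixed budgets. Cao [8] proves that a small labeling budget $b$ forces an additive waiting cost of order $1/b$, in a related model with a finite-window false alarm constraint. The term of order $1/\bar\beta_1$ in Theorem 1 below is of that kind. Controlled sensing with an unknown post-change parameter and no budgets is treated to first order in [9].

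Letting a CUSUM statistic call in better observations is an established idea. It appears in adaptive sample size charts [10] and in the two-experiment scheme of [11], which starts with the cheaper experiment. We do not claim this architecture. Our contributions are the lower bounds, the matching choice of thresholds, and the constant term.

Keener [12] and Lalley and Lorden [13] obtain higher-order results in the sequential design of hypothesis tests from auxiliary control problems for random walks. Section IV follows that general approach. For a two-state, two-armed bandit, Keener [14] finds an optimal switching threshold in terms of ladder variables. This is the closest precedent we know for Section V. The numbers $L_i$ below and the one-sided test in Lemma 3 are due to Lorden [15].

## II. Problem Formulation

Observations are independent over time. Experiment $i\in\{1,\dots,m\}$ has density $f_0^i$ before the change point $\nu$ and density $f_1^i$ from time $\nu$ on. The two laws are mutually absolutely continuous. Let $\ell_i=\log(f_1^i/f_0^i)$, let $Z_i$ have the law of $\ell_i$ under $f_1^i$, and let $I_i=\mathsf EZ_i$. Then $\mathsf Ee^{-Z_i}=1$. We assume throughout that
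$$
0<I_1\le\dots\le I_m,\qquad \mathsf EZ_i^2<\infty .
$$
The second-moment condition is not imposed in [1]. We use it to control overshoots.

At time $n$, a policy $\Psi$ chooses an action $a_n\in\{0,1,\dots,m\}$ using the past and a fresh random number. Action $0$ performs no experiment. Let $\lambda_n$ be the log-likelihood ratio of the observation at time $n$, with $\lambda_n=0$ if $a_n=0$. The observations and random numbers up to time $n$ generate $\mathcal F_n$, and the alarm $\tau\ge1$ is a stopping time. The metrics are
$$
\mathrm{WADD}=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathrm{ARLFA}=\mathsf E_\infty\tau,
$$
$$
\mathrm{POR}_i=\frac{\mathsf E_\infty\#\{n\le\tau:a_n=i\}}{\mathsf E_\infty\tau}.
$$
These are the worst-case average detection delay, the average run length to false alarm, and the pre-change observation ratio. The proof of Lemma 1 shows that $\mathsf E_\infty\tau<\infty$ whenever $\mathrm{WADD}<\infty$. For $\gamma\ge1$ and $\beta\in[0,1]^m$, define
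$$
d^*(\gamma,\beta)=\inf\{\mathrm{WADD}(\Psi):\ \mathrm{ARLFA}(\Psi)\ge\gamma,\ \ \mathrm{POR}_i(\Psi)\le\beta_i\text{ for }1\le i\le m\}.
$$
A policy that meets these constraints is called *feasible*.

The case $\beta_1=1$ corresponds to [1, Theorem 3]. In that case our algorithms never use action 0, so the results hold whether or not that action is allowed. The case $\sum_i\beta_i<1$ corresponds to the data-efficient problem of [1, Theorem 5].

**Remark 1.** In [1], $\mathrm{POR}_i$ is the long-run fraction of uses when sampling continues forever. A converse must specify how sampling continues after an alarm. Otherwise one could use experiment $m$ until the alarm and experiment 1 afterwards, and obtain $\mathrm{POR}_m=0$. We restart the policy after each false alarm, and the renewal reward theorem gives the ratio above. Remark 2 shows that the design of Theorem 1 also meets the budgets when the alarm threshold is simply removed, as in [1].

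We treat the alarm as action $m+1$ and set
$$
\beta_{m+1}=\frac1\gamma,\qquad \frac1{I_{m+1}}=0,\qquad \delta_j=\frac1{I_j}-\frac1{I_{j+1}}\quad(1\le j\le m).
$$
Thus $\sum_{j\ge i}\delta_j=1/I_i$. The letter $C$ denotes finite constants that depend only on the experiments.

## III. QCD with Arbitrary Budgets

### A. The Ladder CUSUM Algorithm

**Algorithm 1** (Controlled CUSUM). Fix $p\in[0,1)$ and a Borel map $u:[0,\infty)\to\{1,\dots,m+1\}$ such that $u(0)\le m$ and $u(x)=m+1$ for all large $x$.

1. *Sampling Control:* If $D_n=0$, choose $a_{n+1}=0$ with probability $p$. In all other cases choose $a_{n+1}=u(D_n)$.
2. *Statistic Calculation:* Set $D_0=0$ and $D_{n+1}=(D_n+\lambda_{n+1})^+$.
3. *Stopping Rule:* Stop at $\tau=\inf\{n\ge1:u(D_n)=m+1\}$.

The *ladder CUSUM* is the special case with thresholds $0=A_1\le A_2\le\dots\le A_{m+1}$, where $A_{m+1}>0$. It has $u=j$ on $[A_j,A_{j+1})$ and $u=m+1$ on $[A_{m+1},\infty)$.

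### B. Occupation Measures

We represent a policy by measures that satisfy one linear identity. Both the upper and the lower bounds will follow by inserting suitable functions into it.

Let $S^i_n$ be the random walk with increments $Z_i$, and put
$$
Y_i=\min_{n\ge1}S_n^i,\qquad M_i=Y_i^-,\qquad q_i=\mathsf P(Y_i>0),\qquad L_i=\mathsf E[1-e^{-Y_i^+}].
$$
The positive drift gives $q_i>0$ and $0<L_i<1$. Since $e^{-S_n^i}$ is a martingale, $\mathsf P(M_i\ge y)\le e^{-y}$. Define
$$
P_if(x)=\mathsf Ef(x+Z_i),\qquad P_{m+1}f=0,\qquad \Delta_if=f-P_if,\qquad \mathcal M_if(x)=\mathsf Ef(x-M_i).
$$
The variable $Y_i$ has the law of $Z_i-M_i$ with independent terms. Also, $f(x-y^-)+f(x+y^+)=f(x)+f(x+y)$ for every $y$. Hence, for $f$ of at most linear growth and $1\le i\le m$,
$$
\Delta_i\mathcal M_if(x)=\mathcal M_i\Delta_if(x)=f(x)-\mathsf Ef(x+Y_i^+). \tag{2}
$$
This is a form of the Wiener–Hopf identity. Taking $f(x)=x$ gives $\mathsf EY_i^+=I_i$, and so $L_i\le I_i$.

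A *test function* is a bounded Borel function on $\mathbb R$ that is constant on $(-\infty,0]$. A *flow from* $x\ge0$ is a family $\mu=(\mu_0,\dots,\mu_{m+1})$ of finite measures on $[0,\infty)$ such that
$$
f(x)=\sum_{i=1}^{m+1}\int\Delta_if\,d\mu_i\qquad\text{for every test function }f. \tag{3}
$$
Taking $f=1$ shows that $\mu_{m+1}$ has mass one. Writing $|\cdot|$ for total mass, we set
$$
N(\mu)=\sum_{i=1}^m|\mu_i|,\qquad b_i=\int e^{-y}\,\mu_i(dy),\qquad t=\sum_{i=0}^mb_i .
$$

Run Algorithm 1 from $D_0=x$ on post-change data, with $\tau=0$ if $u(x)=m+1$. For $i\le m$, let $\mu_i^x(B)$ be the expected number of $n<\tau$ with $D_n\in B$ and $a_{n+1}=i$. Let $\mu^x_{m+1}$ be the law of $D_\tau$.

A *cycle* starts at $D=0$. It consists of the idle slots, followed by experiments until $D$ returns to 0 or the alarm is raised. Let $\pi$ be the post-change probability that a cycle ends in the alarm.

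**Lemma 1.**

1. *If a feasible policy has $\mathrm{WADD}=d<\infty$, then there is a flow from $0$ with*
$$
N(\mu)+b_0\le d,\qquad t\ge1,\qquad b_i\le\beta_it\quad(1\le i\le m+1).
$$
2. *For Algorithm 1, $\mu^x$ is a flow from $x$. With $b_i$ and $t$ computed from $\mu^0$,*
$$
\mathrm{ARLFA}=\frac t{b_{m+1}},\qquad \mathrm{POR}_i=\frac{b_i}t,\qquad \mathrm{WADD}\le b_0+\sup_xN(\mu^x),
$$
$$
b_0=\frac p{(1-p)\pi},\qquad 1\le\frac1\pi\le b_{u(0)}.
$$

*Proof.* 1) We first show that $\mathsf E_\infty\tau<\infty$. Let $k_0=\lceil2d\rceil$ and $z_0=4k_0\max_i\mathsf E|Z_i|$. Under $\mathsf P_\nu$ and given $\mathcal F_{\nu-1}$, Markov's inequality shows that $\tau<\nu+k_0$ with probability at least $1/2$. It also shows that $\lambda_\nu+\dots+\lambda_{\nu+k_0-1}>z_0$ with probability at most $1/4$. A change of measure gives
$$
\mathsf P_\infty(\tau<\nu+k_0\mid\mathcal F_{\nu-1})\ge e^{-z_0}/4
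$$
for every $\nu$, so $\tau$ has a geometric tail.

Define $D_n$ as in Algorithm 1, using the observations of the given policy. Following [4], let $w_0=1$ and $w_n=(1-e^{D_{n-1}+\lambda_n})^+$. Then
$$
e^{D_n}=e^{D_{n-1}+\lambda_n}+w_n=\sum_{k=0}^nw_ke^{\lambda_{k+1}+\dots+\lambda_n}.
$$
Let $\Xi=\mathsf E_\infty\sum_{0\le k<\tau}w_k$, so that $1\le\Xi\le\mathsf E_\infty\tau$. Changing measure term by term gives
$$
\mathsf E_\infty\sum_{n<\tau}e^{D_n}=\sum_{k\ge0}\mathsf E_{k+1}[w_k(\tau-k)^+]\le d\,\Xi. \tag{4}
$$
Define
$$
\mu_i(B)=\Xi^{-1}\mathsf E_\infty\sum_{n<\tau}e^{D_n}\mathbf 1\{D_n\in B,\ a_{n+1}=i\}\qquad(0\le i\le m),
$$
$$
\mu_{m+1}(B)=\Xi^{-1}\mathsf E_\infty[e^{D_{\tau-1}+\lambda_\tau};\,D_\tau\in B].
$$
Since $w_n>0$ only when $D_n=0$, every test function satisfies
$$
\sum_{n<\tau}e^{D_n}f(D_n)+e^{D_{\tau-1}+\lambda_\tau}f(D_\tau)=f(0)\sum_{n<\tau}w_n+\sum_{n<\tau}e^{D_n+\lambda_{n+1}}f(D_n+\lambda_{n+1}).
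$$
Given $\mathcal F_n$ and $a_{n+1}=i$, the last summand has $\mathsf P_\infty$-mean $e^{D_n}P_if(D_n)$, where $P_0$ is the identity. All terms are integrable by (4), and taking expectations gives (3) with $x=0$.

By (4), $N(\mu)+b_0\le N(\mu)+|\mu_0|\le d$. Finally, $t=\mathsf E_\infty\tau/\Xi\ge1$, we have $b_i=t\,\mathrm{POR}_i$ for $1\le i\le m$, and $b_{m+1}\le1/\Xi\le t/\gamma$.

2) Each experiment has $\mathsf P(Z_i\ge I_1)>0$. So from any state the alarm occurs within a fixed number of steps with probability bounded away from zero. Hence the measures $\mu^x_i$ are finite and $\pi>0$. Taking expectations in $f(D_0)=f(D_\tau)+\sum_{n<\tau}[f(D_n)-f(D_{n+1})]$ gives (3).

Starting from 0, the expected number of cycles is $1/\pi$. Each cycle has $p/(1-p)$ idle slots on average and exactly one experiment at $D=0$. This gives the statements about $b_0$ and $\pi$.

Within a cycle, before a return to 0, $e^{D_n}$ is the likelihood ratio of that cycle's data. Thus $\pi b_i$ is the pre-change mean number of uses of action $i\le m$ per cycle, and $\pi b_{m+1}$ is the pre-change probability that a cycle ends in the alarm. Wald's identity gives $\mathsf E_\infty\#\{n\le\tau:a_n=i\}=b_i/b_{m+1}$. The formulas for ARLFA and POR follow.

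Given $\tau\ge\nu$ and $D_{\nu-1}=x$, the conditional delay is $N(\mu^x)+|\mu_0^x|$. Idling occurs only at 0, so the strong Markov property gives $|\mu_0^x|\le|\mu_0^0|=b_0$. ∎

**Lemma 2.** *For every flow, every $1\le i\le m$ and every $y\ge0$,*
$$
\int_{[y,\infty)}e^{-z}\mu_i(dz)\le e^{-y}/L_i. \tag{5}
$$
*Consequently, $\mu_i(J)\le C(1+|J|)$ for every interval $J$ of length $|J|$ and every $1\le i\le m+1$.*

*Proof.* Let $\varphi_i(x)=\mathsf E\min\{1,e^{-(x-M_i)}\}$. For $l\le m$, the operator $P_l$ fixes both $1$ and $e^{-x}$. Hence $\Delta_l\varphi_i\ge0$ for all $l$. By (2),
$$
\Delta_i\varphi_i(x)=L_ie^{-x}\qquad(x\ge0). \tag{6}
$$
Applying (3) to the test function $\varphi_i(\cdot-y)\le1$ gives (5). In particular, $\mu_i([y,y+1])\le e/L_i$. ∎

### C. Analysis and Optimality of the Ladder CUSUM Algorithm

Define
$$
\bar\beta_j=\max_{j\le i\le m+1}\beta_i,\qquad \Lambda=\sum_{j=1}^m\delta_j\log\frac1{\bar\beta_{j+1}},\qquad K=\max_{1\le i\le m}\frac1{L_i}>1 .
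$$
Let $j_0$ be the smallest index with $\beta_{j_0}=\bar\beta_1$. If $j_0\le m$, design the ladder CUSUM by
$$
A_j=0\ \ (j\le j_0),\qquad A_j=\log\frac{K\bar\beta_1}{\bar\beta_j}\ \ (j>j_0),\qquad \frac p{1-p}=K\Big(\frac1{\bar\beta_1}-1\Big). \tag{7}
$$

**Theorem 1.** *Let $\gamma\ge1$ and $\beta\in[0,1]^m$. If $j_0\le m$, the design (7) satisfies:*

1. $\mathrm{ARLFA}\ge\gamma$.
2. $\mathrm{POR}_i\le\beta_i$ *for* $1\le i\le m$.
3. $\mathrm{WADD}\le\Lambda+C/\bar\beta_1$.

*Conversely, for any value of $j_0$:*

4. *Every feasible policy has* $\displaystyle\mathrm{WADD}\ge\Lambda+\frac1{2(m+1)\bar\beta_1}-C$.

*The constant $C$ depends on neither $\gamma$ nor $\beta$.*

*Proof.* 1) Lemmas 1 and 2 give
$$
1\le b_{j_0}\le K,\qquad K(1/\bar\beta_1-1)\le b_0\le K^2/\bar\beta_1 .
$$
Hence $t\ge1/\bar\beta_1$. Since $b_{m+1}\le e^{-A_{m+1}}$, we obtain $t/b_{m+1}\ge K\gamma$.

2) Experiments $j<j_0$ are never used, and $\mathrm{POR}_{j_0}\le K/(K+b_0)\le\bar\beta_1=\beta_{j_0}$. An experiment $j>j_0$ is used only if $A_j<A_{j+1}$, which forces $\bar\beta_j=\beta_j$. In that case (5) gives $b_j\le Ke^{-A_j}=\beta_j/\bar\beta_1\le\beta_jt$.

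3) For levels $0=h_1\le\dots\le h_{m+1}<h_{m+2}=\infty$, define the test function
$$
Q_h(x)=\sum_{j=1}^m\delta_j(h_{j+1}-x^+)^+ .
$$
Its slope is $-1/I_j$ on $(h_j,h_{j+1})$, and all its slopes lie in $[-1/I_1,0]$. So for $x\in[h_j,h_{j+1})$ and $1\le i\le m$,
$$
\Big|\Delta_iQ_h(x)-\frac{I_i}{I_j}\Big|\le\xi_i(x):=\frac1{I_1}\sum_{l=1}^{m+1}\mathsf E\big[|Z_i|;\ |x-h_l|\le|Z_i|\big]. \tag{8}
$$
By Lemma 2 and Fubini's theorem, every flow satisfies
$$
\int\xi_i\,d\mu_i\le C\,\mathsf E[|Z_i|(1+|Z_i|)]\le C .
$$
Take $h=A$. The measure $\mu^x_i$ is carried by $[A_i,A_{i+1})$, so (3) and (8) give
$$
N(\mu^x)\le Q_A(x)+C\le Q_A(0)+C\le\Lambda+C.
$$
Adding $b_0\le K^2/\bar\beta_1$ proves the claim.

4) Let a feasible policy have delay $d<\infty$, and take its flow from Lemma 1. Put $h_j=\log^+(1/(t\bar\beta_j))$ for $2\le j\le m+1$. Then $Q_h(0)\ge\Lambda-(\log t)/I_1$, and $e^{h_i}b_i\le1$ whenever $h_i>0$.

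For $1\le i\le m$, it follows that $\mu_i([0,h_i))\le1$. By (8), $\Delta_iQ_h\le1+\xi_i$ on $[h_i,\infty)$, and $\Delta_iQ_h\le I_m/I_1+\xi_i$ on $[0,h_i)$. Also, $Q_h(x)\le(h_{m+1}-x)^+/I_1$ for $x\ge0$, which gives $\int Q_h\,d\mu_{m+1}\le1/I_1$. Therefore (3) yields $Q_h(0)\le N(\mu)+C$.

By (5), $b_0\ge t-mK$. Hence
$$
d\ge\Lambda+t-\frac{\log t}{I_1}-C\ge\Lambda+\frac t2-C. \tag{9}
$$
Finally, the test function $\mathbf 1_{(-\infty,0]}$ gives
$$
1\le\sum_{i=1}^{m+1}\mu_i(\{0\})\le\sum_{i=1}^{m+1}b_i\le(m+1)\bar\beta_1t .
$$
Substituting this bound on $t$ into (9) completes the proof. ∎

**Corollary 1.** *For all $\gamma\ge1$ and $\beta\in[0,1]^m$,*
$$
\frac1{2(m+1)\bar\beta_1}-C\ \le\ d^*(\gamma,\beta)-\Lambda\ \le\ \frac C{\bar\beta_1}.
$$
*In particular, if $\beta_1=1$ and $\gamma\beta_m\ge1$, then, uniformly in $\gamma$ and $\beta$,*
$$
d^*(\gamma,\beta)=\frac{\log\gamma}{I_m}+\sum_{j=1}^{m-1}\Big(\frac1{I_j}-\frac1{I_{j+1}}\Big)\log\frac1{\max_{j<i\le m}\beta_i}+O(1). \tag{10}
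$$

*Proof.* Only the upper bound for $j_0=m+1$ remains. In that case, perform no experiment and stop at time $\lceil\gamma\rceil\le2/\bar\beta_1$. ∎

For decreasing budgets, summation by parts turns (10) into (1).

**Remark 2.** We compare these results with [1].

- *Size of the constant.* The constant $K_m$ obtained in [1, Theorem 3] includes a sum of products of truncation parameters. That sum bounds the mean time between consecutive runs of experiment $m$, so the budget forces it to be at least $1/\beta_m-1$. The CUSUM algorithm for experiment $m$ has delay $(\log\gamma)/I_m+O(1)$. Thus the sum in (10) is the smallest possible $K_m$, up to a term bounded uniformly in the budgets.
- *Removing the alarm.* If $\gamma\beta_m\ge1$, then $A_{m+1}$ is the only parameter in (7) that depends on $\gamma$. As $\gamma\to\infty$, the pre-change mean numbers of uses per cycle increase to those of the statistic with no alarm. These limits are finite by (5). So the budgets also hold for the statistic that is never stopped.

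## IV. QCD with Separated Budgets

From now on, assume also that $I_1<\dots<I_m$ and that each $Z_i$ is non-arithmetic. We consider positive budgets in the limit
$$
\beta_1\in(0,1]\ \text{ fixed},\qquad \max_{1\le j\le m}\frac{\beta_{j+1}}{\beta_j}\to0. \tag{11}
$$
For $m=2$, this means $\beta_2\to0$ and $\gamma\beta_2\to\infty$. No relation between the rates is required. In particular, one may let $\gamma\to\infty$ first, as in [1], and then let the budgets shrink.

We use the following form of the renewal theorem [16, Ch. 2], [17, Ch. 3]. As the level tends to infinity, the overshoot of $S^i$ over that level converges in law to a variable $R_i$ with density $\mathsf P(Y_i>r)/I_i$ on $(0,\infty)$. Under our second-moment assumption, its mean converges to $\mathsf ER_i<\infty$. Put
$$
\rho_i=\mathsf ER_i,\qquad \zeta_i=\mathsf Ee^{-R_i}=L_i/I_i,\qquad L_{m+1}=1,\qquad M_{m+1}=0 .
$$

### A. The Switching Problems

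Near the level at which action $j+1$ becomes affordable, the budgets of experiments $1,\dots,j$ no longer bind, and the higher actions are not yet affordable. This leads to one control problem for each $j=1,\dots,m$. Its state is $x\in\mathbb R$ and its actions are $1,\dots,j+1$. Action $i\le m$ moves $x$ to $x+Z_i$, and action $m+1$ ends the process. The costs are
$$
c_j(i,x)=\frac{1-I_i/I_{j+1}}{\delta_j}\quad(i\le j),\qquad c_j(j+1,x)=e^{-x}.
$$
For $i\le j$ they satisfy
$$
c_j(i,x)\ge c_j(j,x)=I_j,\qquad c_j(i,x)-I_i=\frac{1-I_i/I_j}{\delta_j}\ge0. \tag{12}
$$
Let $V_j$ be the increasing limit of the iteration
$$
V\mapsto\min_{1\le i\le j+1}\{c_j(i,\cdot)+P_iV\}, \tag{13}
$$
started from $V=0$. By monotone convergence, $V_j$ is a fixed point of (13). Let $u_j(x)$ be any Borel choice of a minimizing action for $V_j$. Note that $u_m(x)=m+1$ when $e^{-x}<I_m$. None of these objects depends on $\gamma$ or $\beta$.

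Call $f$ *likelihood-concave* if $U(\theta)=\theta f(\log\theta)$ is concave on $(0,\infty)$. This class contains the constants and $e^{-x}$. It is closed under translations, nonnegative linear combinations, averages, minima and pointwise limits, whenever the result is finite. Its members are continuous, and $e^xf(x)$ is nondecreasing if $f\ge0$. For $1\le i\le m$,
$$
P_if(x)=e^{-x}\,\mathsf E_{f_0^i}\,U(e^xe^{\ell_i}). \tag{14}
$$
Jensen's inequality therefore gives $\Delta_if\ge0$ for likelihood-concave $f$ and $1\le i\le m$.

We first solve the problem in which only actions $j$ and $j+1$ are allowed. Set
$$
s_j=\log\frac{\zeta_j}{L_{j+1}},\qquad \hat\kappa_j=s_j+\rho_j+\mathsf EM_{j+1}.
$$

**Lemma 3.** *For $1\le j\le m$, there is a likelihood-concave function $\hat V_j\ge0$ such that:*

1. *$\Delta_j\hat V_j(x)\le I_j$, with equality for $x\le s_j$.*
2. *$\Delta_{j+1}\hat V_j(x)\le e^{-x}$, with equality for $x\ge s_j$.*
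3. *$\hat V_j(x)\to0$ as $x\to\infty$, and $\hat V_j(x)+x\to1+\hat\kappa_j$ as $x\to-\infty$.*

*Proof.* We begin with the one-sided test of [15]. Let $v$ be the increasing limit of the iteration $v\mapsto\min\{e^{-x}/\zeta_j,\ I_j+P_jv\}$, started from 0. It is a nonnegative, likelihood-concave fixed point. Let $T=\inf\{n\ge0:x+S_n^j>0\}$ and
$$
\bar v(x)=I_j\mathsf ET+\mathsf Ee^{-(x+S_T^j)}/\zeta_j .
$$
The function $\bar v$ equals $I_j+P_j\bar v$ for $x\le0$ and $e^{-x}/\zeta_j$ for $x>0$. By induction, $v\le\bar v$. Wald's identity and the renewal theorem give $\bar v(x)\le C+x^-$, and $\bar v(x)+x\to\rho_j+1$ as $x\to-\infty$.

The function $e^xv(x)$ is continuous, nondecreasing and at most $1/\zeta_j$. It equals $1/\zeta_j$ when $e^{-x}/\zeta_j\le I_j$, and it tends to 0 at $-\infty$. So $v(x)=e^{-x}/\zeta_j$ exactly on a half-line $[x^*,\infty)$ with $x^*$ finite. We have $\Delta_jv=I_j$ on $(-\infty,x^*)$, and also at $x^*$ by continuity. Evaluating (2) at $x^*$ gives
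$$
I_j=v(x^*)-\mathsf Ev(x^*+Y_j^+)=e^{-x^*}L_j/\zeta_j=e^{-x^*}I_j .
$$
Hence $x^*=0$. Optional stopping at $T\wedge n$, followed by dominated convergence with the bound $C+x^-+M_j$, now gives $v=\bar v$.

Define
$$
\hat V_j(x)=\mathsf E\,v(x-s_j-M_{j+1}).
$$
Part 1 holds because $M_{j+1}\ge0$ and $\Delta_jv\le I_j$, with equality on $(-\infty,0]$.

For part 2, put $y=x-s_j$. Since $v(y+z)\ge e^{-z}v(y)$ for $z\ge0$, identity (2) gives, for $j<m$,
$$
\Delta_{j+1}\hat V_j(x)=v(y)-\mathsf Ev(y+Y_{j+1}^+)\le L_{j+1}v(y)\le\frac{L_{j+1}e^{-y}}{\zeta_j}=e^{-x}.
$$
Both inequalities are equalities for $y\ge0$. For $j=m$, the left side is $v(y)$ and the same conclusion holds.

Part 3 follows from the limits of $v$ by dominated convergence. ∎

**Lemma 4.** *Let $1\le j\le m$.*

1. *Let $f$ be continuous, with $|f(x)|\le C(1+x^-)$ and $f(x)\to0$ as $x\to\infty$. If $\Delta_if\le c_j(i,\cdot)$ for all $1\le i\le j+1$, then $f\le V_j$.*
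2. *We have $0\le V_j\le\hat V_j$. The function $V_j$ is likelihood-concave, and $V_j(x)-x^-$ is bounded.*
3. *The limit $\kappa_j=\lim_{x\to-\infty}[V_j(x)+x]-1$ exists.*

*Proof.* By the equalities in Lemma 3, the map (13) does not increase $\hat V_j$. Hence $0\le V_j\le\hat V_j$. Each iterate is likelihood-concave, and so is the limit $V_j$.

1) Let $X_n$ be the process started at $x$ and controlled by $u_j$. Since $\Delta_{u_j(y)}(f-V_j)(y)\le0$ for all $y$,
$$
(f-V_j)(x)\le\mathsf E[(f-V_j)(X_n);\ \text{the process has not ended}].
$$
The stopped process $e^{-X_n}$ is a martingale, so $\sup_nX_n^-$ is integrable. The increments have conditional means at least $I_1$ and bounded conditional variances. By the martingale strong law, $X_n\to\infty$ almost surely on the event that the process never ends. The right side therefore tends to 0 by dominated convergence.

2) Let $\Phi(x)=1-x$ for $x\le0$ and $\Phi(x)=e^{-x}$ for $x\ge0$. The function $-\Phi(x)-x$ is likelihood-concave, so $\Delta_i\Phi\le I_i\le c_j(i,\cdot)$ for $i\le j$. Also, $\Delta_{j+1}\Phi\le\Phi\le e^{-x}$. Part 1 gives $\Phi\le V_j\le\hat V_j$, which proves boundedness.

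3) Let $r(x)=V_j(x)+x$, so that $|r(x)|\le C(1+x^+)$. The fixed point equation gives $r\le P_jr$. For sufficiently negative $x$ we have $e^{-x}>V_j(x)$, so action $j+1$ is not a minimizer. For such $x$, (12) gives
$$
r(x)=\min_{1\le i\le j}\Big\{\frac{1-I_i/I_j}{\delta_j}+P_ir(x)\Big\}. \tag{15}
$$

Choose $x_n\to-\infty$ with $r(x_n)\to\underline r:=\liminf_{x\to-\infty}r(x)$. The functions $y\mapsto r(x_n+y)-y=V_j(x_n+y)+x_n$ are likelihood-concave and locally uniformly bounded. They are therefore locally equi-Lipschitz. Along a subsequence, $r(x_n+\cdot)$ converges locally uniformly to a bounded continuous function $r_\infty$ with $r_\infty\ge\underline r=r_\infty(0)$. By dominated convergence, $r_\infty$ satisfies (15) on all of $\mathbb R$.

Suppose $r_\infty(y)=\underline r$. Since $I_i<I_j$ for $i<j$, the minimizer in (15) at $y$ must be $j$. Thus $r_\infty=\underline r$ on $y+\operatorname{supp}Z_j$. The variable $Z_j$ is non-arithmetic and takes both signs, so finite sums of points of its support are dense in $\mathbb R$ [18, Sec. V.4a]. Hence $r_\infty\equiv\underline r$.

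Now start the walk $S^j$ at $x<x_n$ and stop it when it first exceeds $x_n$. Since $r\le P_jr$, and $r$ is bounded below that level, optional stopping applies. Letting $x\to-\infty$ and using the renewal theorem gives
$$
\limsup_{x\to-\infty}r(x)\le\mathsf Er(x_n+R_j).
$$
Along the subsequence, the right side tends to $\underline r$ by dominated convergence. ∎

### B. Joining the Switching Problems

Take levels
$$
0=h_1<g_1<h_2<g_2<\dots<g_m<h_{m+1}
$$
whose consecutive gaps are all at least $G$. Let $J_0=(-\infty,g_1)$ and $J_j=[g_j,g_{j+1})$, where $g_{m+1}=\infty$. The *matched control* is
$$
u(x)=1\ \text{ on }[0,g_1),\qquad u(x)=u_j(x-h_{j+1})\ \text{ on }J_j\quad(1\le j\le m).
$$
Put
$$
H(h)=\sum_{j=1}^m\delta_j(h_{j+1}+\kappa_j)-\frac{\mathsf EM_1}{I_1}.
$$
For a flow, write $B_j=e^{h_{j+1}}b_{j+1}$. In this subsection, $\varepsilon$ denotes positive quantities that depend only on $G$ and the experiments, and that tend to 0 as $G\to\infty$.

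**Lemma 5.** *For all sufficiently large $G$:*

1. *Every flow from 0 with $B_1,\dots,B_m\le1$ satisfies $N(\mu)\ge H(h)-\varepsilon$.*
2. *For Algorithm 1 with the matched control and any $p$, the flow $\mu^0$ satisfies $|B_j-1|\le\varepsilon$ for all $j$. Moreover, $\sup_xN(\mu^x)\le H(h)+\varepsilon$.*

*Proof.* Set $\delta_0=1/I_1$ and $V_0(x)=-\mathsf E(M_1-x)^+$. For $0\le j\le m$, define
$$
W_j(x)=\delta_jV_j(x-h_{j+1})+\sum_{l=j+1}^m\delta_l(h_{l+1}+\kappa_l+1-x),
$$
and let $W=W_j$ on $J_j$. Since $x+(M_1-x)^+=M_1+(x-M_1)^+$, we have
$$
W_0(x)=H(h)+\frac1{I_1}-\frac{\mathsf E(x-M_1)^+}{I_1}. \tag{16}
$$
So $W$ is constant on $(-\infty,0]$. By Lemma 4, $|W-Q_h|\le C$. Hence $W$ is a test function.

*The error at the junctions.* For $1\le j\le m$ and $y=x-h_{j+1}$,
$$
W_j(x)-W_{j-1}(x)=\delta_j[V_j(y)+y-\kappa_j-1]-\delta_{j-1}V_{j-1}(x-h_j).
$$
When $|x-g_j|\le z$, the absolute value of this difference is at most
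$$
\omega_G(z)=\max_{1\le j\le m}\Big\{\delta_j\sup_{y\le z-G}|V_j(y)+y-\kappa_j-1|+\delta_{j-1}\sup_{y\ge G-z}|V_{j-1}(y)|\Big\}.
$$
By Lemmas 3 and 4, $\omega_G(z)\le C(1+z)$, and $\omega_G(z)\to0$ as $G\to\infty$ for each fixed $z$.

Let $x\in J_j$ and $1\le i\le m$. Telescoping over the junctions between $x$ and $x+Z_i$ gives
$$
|\Delta_iW(x)-\Delta_iW_j(x)|\le\sum_{l=1}^m\mathsf E\big[\omega_G(|Z_i|);\ |x-g_l|\le|Z_i|\big].
$$
By Lemma 2, the $\mu_i$-integral of the right side is at most $C\,\mathsf E[(1+|Z_i|)\omega_G(|Z_i|)]$. This tends to 0 because $\mathsf EZ_i^2<\infty$. There is no error for $i=m+1$. So every flow from $x$ satisfies
$$
\Big|W(x)-\sum_{j=0}^m\sum_{i=1}^{m+1}\int_{J_j}\Delta_iW_j\,d\mu_i\Big|\le\varepsilon. \tag{17}
$$

*Bounds on the integrands.* By (2) and (16), $\Delta_1W_0=1$ on $[0,\infty)$. For $j\ge1$, the fixed point equation for $V_j$ gives
$$
\Delta_iW_j(y)\le1\quad(1\le i\le j),\qquad \Delta_{j+1}W_j(y)\le\mathbf 1\{j<m\}+\delta_je^{h_{j+1}-y}. \tag{18}
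$$
Equality holds for the action $u_j(y-h_{j+1})$.

It remains to consider $i\ge j+2$ and $y\in J_j$ with $y\ge0$. Here $y<g_{i-1}\le h_i-G$. If $i\le m$, then $\Delta_iW_j\le C$, because $W_j$ is the sum of a $C$-Lipschitz function and a function bounded by $C$. If $i=m+1$, then $\Delta_iW_j(y)=W(y)\le C(1+h_{m+1}-y)$. In both cases,
$$
\Delta_iW_j(y)\le C(1+G)e^{-G}e^{h_i-y}. \tag{19}
$$

1) By (17)–(19),
$$
W(0)\le N(\mu)+\sum_{j=1}^m(\delta_j+\varepsilon)B_j+\varepsilon\le N(\mu)+\frac1{I_1}+\varepsilon .
$$
Since $W(0)=H(h)+1/I_1$, the claim follows.

2) The matched control never uses the actions covered by (19), and it attains equality in (18). It does not use action $j+1$ below $g_j$. For $j<m$, the part of $B_j$ that comes from $[g_{j+1},\infty)$ is at most $Ce^{-G}$, by (5). Hence, with $B_j$ computed from $\mu^x$,
$$
W(x)\ge N(\mu^x)+\sum_{l=1}^m\delta_lB_l-\varepsilon. \tag{20}
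$$

Let $x<g_1$ and $|s|\le1$, and fix $j\ge1$. Keep the flow $\mu^x$ and the junctions $g_l$, but replace $h_{j+1}$ by $h_{j+1}+s$ in the definition of $W$. This increases $W(x)$ by $\delta_js$, and all gaps remain at least $G-1$. The actions covered by (19) are still unused. So (17) and (18), applied to the new function, give
$$
W(x)+\delta_js\le N(\mu^x)+\sum_{l=1}^m\delta_lB_l+\delta_j(e^s-1)B_j+\varepsilon .
$$
Subtracting (20) yields
$$
s\le(e^s-1)B_j+\varepsilon\qquad\text{for all }|s|\le1 .
$$
Taking $s=\pm\sqrt\varepsilon$ shows that $B_j\to1$, uniformly in $x<g_1$. For these $x$, (16) and (20) give $N(\mu^x)\le H(h)+\varepsilon$.

For $x\ge g_1$, (20) gives
$$
N(\mu^x)\le Q_h(g_1)+C=Q_h(0)-g_1/I_1+C\le H(h)-G/I_1+C .
$$
This is at most $H(h)$ when $G$ is large. ∎

### C. Design and Third-Order Optimality

Define
$$
d_0(\gamma,\beta)=\sum_{j=1}^m\delta_j\Big[\log\frac{\beta_1L_1}{\beta_{j+1}}+\kappa_j\Big]-\frac{\mathsf EM_1}{I_1}+\frac{1-\beta_1}{\beta_1L_1}. \tag{21}
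$$
For $\eta>0$, use Algorithm 1 with the matched control and
$$
h_{j+1}=\log\frac{\beta_1L_1}{\beta_{j+1}}+\eta,\qquad g_j=\frac{h_j+h_{j+1}}2,\qquad \frac p{1-p}=(1+\eta)\,q_1\frac{1-\beta_1}{\beta_1L_1}. \tag{22}
$$

**Theorem 2.** *Fix $\eta>0$. In the limit (11), the design (22) satisfies:*

1. *$\mathrm{ARLFA}\ge\gamma$, eventually.*
2. *$\mathrm{POR}_i\le\beta_i$ for $1\le i\le m$, eventually.*
3. $\mathrm{WADD}\le d_0+C\eta/\beta_1+o(1)$.

*Conversely:*

4. $d^*\ge d_0-o(1)$.

*Consequently,*
$$
d^*(\gamma,\beta)=d_0(\gamma,\beta)+o(1),
$$
*and the design (22) attains this expansion if $\eta\to0$ sufficiently slowly.*

*Proof.* We first show that, along any sequence of flows from 0,
$$
b_2,\dots,b_{m+1}\to0\quad\Longrightarrow\quad b_1\to1/L_1. \tag{23}
$$
The function $\varphi_1$ of Lemma 2 satisfies, for $x\ge0$,
$$
0\le\Delta_i\varphi_1(x)\le\varphi_1(x)\le e^{-x/2}+\mathsf P(M_1>x/2)\le2e^{-x/2}.
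$$
By (3), (6) and Lemma 2, for every $y>0$,
$$
0\le1-L_1b_1\le2\sum_{i=2}^{m+1}\int e^{-x/2}\mu_i(dx)\le2e^{y/2}\sum_{i=2}^{m+1}b_i+Ce^{-y/2}.
$$
This proves (23). Write $t_0=1/(\beta_1L_1)$.

1) and 2) Under (11), all gaps in (22) tend to infinity. Lemma 5 gives
$$
b_{j+1}=(1+o(1))\,e^{-\eta}t_0\beta_{j+1}\qquad(1\le j\le m).
$$
So $b_1\to1/L_1$ by (23).

After its idle slots, a cycle follows $S^1$ until it first leaves $(0,g_1)$. The probability that it leaves upwards tends to $q_1$. After leaving upwards, it returns to 0 with probability at most $e^{-g_1}$, by the maximal inequality for the reciprocal likelihood ratio. Thus $\pi\to q_1$, and Lemma 1 gives
$$
b_0\to(1+\eta)(1-\beta_1)t_0,\qquad t\to[1+\eta(1-\beta_1)]\,t_0 .
$$
It follows that $b_{j+1}/(\beta_{j+1}t)$ has a limit smaller than 1 for each $1\le j\le m$. This proves the false alarm constraint and the budgets for $i\ge2$. If $\beta_1<1$, then $b_1/t$ has a limit smaller than $\beta_1$. If $\beta_1=1$, the first budget is automatic.

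3) By Lemmas 1 and 5,
$$
\mathrm{WADD}\le H(h)+b_0+o(1)=d_0+\eta\Big[\frac1{I_1}+(1-\beta_1)t_0\Big]+o(1).
$$

4) Along any sequence satisfying (11), choose feasible policies with delays $d\le d^*+o(1)$, and take their flows from Lemma 1. By (9) and the upper bound of Corollary 1, $t$ is bounded. Hence $b_i\le\beta_it\to0$ for $i\ge2$. By (23) and the constraint $b_1\le\beta_1t$,
$$
b_0=t-1/L_1+o(1),\qquad \liminf t\ge t_0 .
$$

Apply part 1 of Lemma 5 with $h_{j+1}=-\log(\beta_{j+1}t)$ and with the $g_j$ at the midpoints. The gaps tend to infinity and $B_j\le1$. Therefore
$$
d\ge N(\mu)+b_0\ge\sum_{j=1}^m\delta_j\Big[\log\frac1{\beta_{j+1}}+\kappa_j\Big]-\frac{\mathsf EM_1}{I_1}-\frac1{L_1}+\Big(t-\frac{\log t}{I_1}\Big)-o(1).
$$
The function $t-(\log t)/I_1$ increases on $[1/I_1,\infty)$, and $t_0\ge1/L_1\ge1/I_1$. We may thus replace $t$ by $t_0$ at a cost of $o(1)$. The right side then equals $d_0-o(1)$.

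The last assertion follows by a diagonal choice of $\eta$. ∎

## V. QCD with Blackwell-Ordered Experiments

Experiment $i$ is a *garbling* of experiment $j$ if one Markov kernel maps $f_0^j$ to $f_0^i$ and $f_1^j$ to $f_1^i$. The experiments are *Blackwell-ordered* if this holds whenever $i<j$. For nested sets of sensors, the kernel discards readings. For Gaussian mean shifts, it rescales the observation and adds noise.

**Theorem 3.** *Under the assumptions of Section IV, suppose that the experiments are Blackwell-ordered. Then, in the limit (11),*
$$
d^*(\gamma,\beta)=\sum_{j=1}^m\Big(\frac1{I_j}-\frac1{I_{j+1}}\Big)\Big[\log\frac{\beta_1L_1\zeta_j}{\beta_{j+1}L_{j+1}}+\rho_j+\mathsf EM_{j+1}\Big]-\frac{\mathsf EM_1}{I_1}+\frac{1-\beta_1}{\beta_1L_1}+o(1). \tag{24}
$$
*This delay is attained by the ladder CUSUM with $p$ as in (22) and*
$$
A_{j+1}=\log\frac{\beta_1L_1\zeta_j}{\beta_{j+1}L_{j+1}}+\eta\qquad(1\le j\le m),
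$$
*where $\eta\to0$ sufficiently slowly.*

*Proof.* Let $i<j$, and couple the two experiments through the kernel. Under the pre-change law, $e^{\ell_i}$ is the conditional expectation of $e^{\ell_j}$ given the garbled observation. By (14) and Jensen's inequality, $P_i\hat V_j\ge P_j\hat V_j$. Lemma 3 and (12) then give
$$
\Delta_i\hat V_j\le\Delta_j\hat V_j\le I_j\le c_j(i,\cdot)\quad(i\le j),\qquad \Delta_{j+1}\hat V_j\le c_j(j+1,\cdot).
$$
By Lemma 4, $V_j=\hat V_j$, and hence $\kappa_j=\hat\kappa_j$.

By the equalities in Lemma 3, we may take $u_j=j$ on $(-\infty,s_j)$ and $u_j=j+1$ on $[s_j,\infty)$. Once $G>\max_j|s_j|$, the matched control is the ladder control with $A_{j+1}=h_{j+1}+s_j$. Theorem 2 completes the proof. ∎

All constants in Theorem 3 can be computed from the classical series [16, Ch. 2]:
$$
L_i=\exp\Big\{-\sum_{n\ge1}\frac{\mathsf Ee^{-(S_n^i)^+}}n\Big\},\qquad q_i=\exp\Big\{-\sum_{n\ge1}\frac{\mathsf P(S_n^i\le0)}n\Big\},
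$$
$$
\mathsf EM_i=\sum_{n\ge1}\frac{\mathsf E(S_n^i)^-}n,\qquad \rho_i=\frac{\mathsf EZ_i^2}{2I_i}-\mathsf EM_i .
$$

**Remark 3.** We record two special cases.

- *One experiment.* For $m=1$ and $\beta_1=1$, formula (24) becomes $[\log(\gamma I_1\zeta_1^2)+\rho_1-\mathsf EM_1]/I_1+o(1)$. This agrees with the classical expansion for CUSUM [5].
- *The example of [1].* For unit-variance Gaussian shifts of sizes $0.75$ and $1$, we have $I_1=9/32$ and $I_2=1/2$. With $\beta_1=1$,
$$
d^*=2\log\gamma+\tfrac{14}9\log(1/\beta_2)+C_0+o(1),
$$
where $C_0$ is read off from (24). Reducing a small budget by a factor of ten therefore adds about $3.6$ time steps to the optimal delay. It multiplies the term $1/\beta_2-1$ in the guarantee of [1] by about ten.

## VI. Conclusion

As long as some informative experiment can be used a fixed fraction of the time, a small budget for a better experiment costs only a logarithmic amount of delay. Theorem 1 determines this cost up to a bounded error, uniformly in the remaining budgets and the false alarm constraint. Theorem 2 determines the optimal delay up to $o(1)$ when the budgets are separated. Theorem 3 gives that delay in closed form for Blackwell-ordered experiments and shows that one threshold per experiment is enough to attain it.

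The expansion up to $o(1)$ requires the limit (11). When several budgets remain comparable, their switching problems interact, and we have proved only the bounds of Theorem 1.

## References

[1] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, pp. 1379–1387, 1986.

[5] A. G. Tartakovsky, I. V. Nikiforov, and M. Basseville, *Sequential Analysis: Hypothesis Testing and Changepoint Detection*. CRC Press, 2014.

[6] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, pp. 6917–6931, 2013.

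[7] P. V. N. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055, 2026.

[8] Y. Cao, "The first-order value of free covariates in budgeted risk monitoring," arXiv:2611.00576, 2026.

[9] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, pp. 1–11, 2024.

[10] H. P. Annadi, J. B. Keats, G. C. Runger, and D. C. Montgomery, "An adaptive sample size CUSUM control chart," *Int. J. Prod. Res.*, vol. 33, pp. 1605–1616, 1995.

[11] X. Ren, K. H. Johansson, and L. Shi, "Quickest change detection with observation scheduling," *IEEE Trans. Autom. Control*, vol. 62, pp. 2635–2647, 2017.

[12] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, vol. 12, pp. 510–532, 1984.

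[13] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, vol. 14, pp. 136–172, 1986.

[14] R. Keener, "Further contributions to the 'two-armed bandit' problem," *Ann. Statist.*, vol. 13, pp. 418–422, 1985.

[15] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, pp. 1–21, 1977.

[16] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[17] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed. Springer, 2009.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
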